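# Stability of EM Decides the Ergodicity of Exact Stochastic EM under Single and Multiple Imputation

Claude

*Autonomous unpublished manuscript*

**Summary**

Ip (2002) proved geometric ergodicity for a large-sample approximation to stochastic EM, assuming that the EM map contracts at infinity and that the noise obeys a growth bound. We treat the algorithm itself. If the curvature of the complete-data loglikelihood lies between two positive constants, the contraction condition alone gives geometric ergodicity with Gaussian tails, for every sample size and every number $m$ of imputations. More generally, in dimension $k$, suppose the EM steps at infinity exceed a threshold of order $\sqrt{k/m}$. Then the chain is geometrically ergodic when EM is stable, and diverges almost surely otherwise. The order of the threshold is optimal. We also obtain a convergence rate free of $m$, and an extension that covers censored Weibull data.

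**Keywords:** EM algorithm, non-exponential family, geometric ergodicity, transience, censored data

## 1 Introduction

Stochastic EM (SEM, Celeux and Diebolt 1985) replaces the E-step of the EM algorithm (Dempster, Laird and Rubin 1977) by one imputation of the missing data. Monte Carlo EM (Wei and Tanner 1990) uses $m$ imputations. For fixed $m$ the iterates form a Markov chain. Ip (2002) argued that its ergodicity is governed by the deterministic EM map, whatever the value of $m$. His Theorem 2 establishes this for an approximating stochastic difference equation, and its proof takes the sample size to be large.

Finer criteria for such equations have since appeared (Cline 2007; Ferrante and Fonseca 2012). They restrict the size of the noise and do not address the approximation error. For the exact chain, Diebolt and Celeux (1993) treat mixing proportions. Nielsen (2000), the work closest to ours, gives sufficient conditions for ergodicity and a large-sample theory. The use of the observed loglikelihood as a drift function for SEM goes back at least to that paper. Chan and Ledolter (1995) let $m$ tend to infinity, and Fort and Moulines (2003) let it grow along the iterations in curved exponential families. Neath (2012) reviews both results.

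This note proves an ergodicity–transience dichotomy for the exact chain with fixed data and fixed $m$. To our knowledge, the dichotomy, its sharp threshold and the rate uniform in $m$ are new. We assume nothing about the simulation noise, and we require neither an exponential family nor a concave observed loglikelihood. In exchange, we impose a condition on the complete-data likelihood. Section 2 shows why the exact chain is the right object: the corresponding improvement is false for the difference equation.

## 2 Stochastic Versions of EM and Their Approximation

Fix the observed data $y$ and write $f(z,\theta)=p(y,z\mid\theta)$, possibly multiplied by a prior. Throughout, $f$ is positive, measurable in $z$ and continuous in $\theta$, and
$$L(\theta)=\log\int f(z,\theta)\,dz$$
is finite. Here $dz$ is any $\sigma$-finite measure. The EM map $M(\theta)$ is the maximizer in $\eta$ of
$$Q(\eta,\theta)=\int\log\frac{f(z,\eta)}{f(z,\theta)}\;p(z\mid\theta,y)\,dz .$$
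We call EM *stable* if every sequence $\theta,M(\theta),M(M(\theta)),\dots$ is bounded.

For $\mathbf z=(z_1,\dots,z_m)$, put $F(\mathbf z,\theta)=\prod_jf(z_j,\theta)$, and let $T(\mathbf z)$ be a measurable maximizer of $F(\mathbf z,\cdot)$. The exact algorithm is
$$\mathbf z\sim F(\mathbf z,\theta_t)\,e^{-mL(\theta_t)}\,d\mathbf z,\qquad \theta_{t+1}=T(\mathbf z).\tag{1}$$
Its kernel is denoted by $P$. Since $f>0$, the laws $P(\theta,\cdot)$ all have the same null sets.

For sample size $n$, Ip replaces (1) by
$$\theta_{t+1}=M(\theta_t)+\frac{S(\theta_t)}{\sqrt{nm}}\,\varepsilon_{t+1},\tag{2}$$
where $S$ comes from the delta method. He assumes that, outside a compact set,

**(C1)** $\|M(\theta)\|\le\rho\|\theta\|$ for some $\rho<1$,

**(C2)** $\|S(\theta)\|^2\le K\|\theta\|^2$.

Given also irreducibility and aperiodicity, he obtains geometric ergodicity of (2) and a finite second moment, for $n$ large.

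The restriction on $n$ cannot be removed from (2). Let $n$ observations from $N(\theta,1)$ have sample mean zero, and let $n$ independent pairs $(w_i,x_i)$ be missing. The $w_i$ are positive and bounded, with a known law of mean 1 and variance $v$, and $x_i\mid w_i\sim N(\theta,1/w_i)$. Then
$$M(\theta)=\theta/2,\qquad S(\theta)^2=1/4+v\theta^2/16,$$
so (C1) and (C2) hold. Take $v=64nm$ and standard normal errors. Given $\theta_t$, the variable $|\theta_{t+1}|$ in (2) stochastically dominates $2|\theta_t||\varepsilon|$. As $E\log(2|\varepsilon|)>0$, the recursion (2) diverges almost surely. This is the explosion familiar from ARCH models (Nelson 1990). By Theorem 1 below, the exact algorithm for the same model is geometrically ergodic for all $m$.

## 3 Ergodic results

We begin with $\theta\in\mathbb R^k$ and the following condition.

**(A0)** The function $\log f(z,\cdot)$ is twice continuously differentiable, and there are $0<\mu\le\Lambda$ such that $\mu I\preceq-\nabla^2_\theta\log f(z,\theta)\preceq\Lambda I$ for all $z,\theta$.

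Bounds of this kind on $Q$ are used for deterministic EM by Balakrishnan, Wainwright and Yu (2017). Typically $\mu$ and $\Lambda$ are proportional to the sample size, so $m\mu$ plays the role of $nm$. Put
$$\kappa=\Lambda/\mu,\qquad \delta=\liminf_{\|\theta\|\to\infty}\|M(\theta)-\theta\|.$$

**Theorem 1.** *Assume (A0) and*
$$m\mu\,\delta^2\ \ge\ 11\kappa^2(9+\log\kappa)\,k.\tag{3}$$

*(i) If EM is stable, the chain (1) is geometrically ergodic, and its stationary law $\pi$ satisfies $\int e^{-mL/2}\,d\pi<\infty$.*

*(ii) If EM is not stable, then $\|\theta_t\|\to\infty$ almost surely from every starting point.*

*In particular, under (A0) and (C1), the chain is geometrically ergodic for every sample size and every $m\ge1$, and*
$$\int\exp\{m\mu(1-\rho)^2\|\theta\|^2/4\}\,\pi(d\theta)<\infty .$$

Thus (C2), the large sample, irreducibility and aperiodicity are no longer assumed, and the second moment is replaced by a Gaussian moment. Condition (C1) is also weakened: it requires EM steps that grow linearly, whereas (3) allows bounded steps. Whenever the steps tend to infinity, at any speed, ergodicity is equivalent to stability of EM for every $m$.

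Theorem 1 follows from a criterion that needs no concavity. Let the parameter space be a connected, complete, noncompact Riemannian manifold with distance $d$. We write $\theta\to\infty$ when $\theta$ leaves every compact set. Assume that $L$ is continuously differentiable, and define
$$G(\mathbf z,\theta)=\log\frac{F(\mathbf z,T(\mathbf z))}{F(\mathbf z,\theta)}\ge0,\qquad s=\liminf_{\theta\to\infty}\|\nabla L(\theta)\|.$$

**Theorem 2.** *Suppose the following conditions hold.*

**(A1)** *There are nondecreasing functions $a,b\ge0$, with $b$ possibly infinite, such that for all $\mathbf z,\theta$,*
$$a\big(d(T(\mathbf z),\theta)\big)\le G(\mathbf z,\theta)\le b\big(d(T(\mathbf z),\theta)\big).$$

**(A2)** *There are a constant $1\le A<\infty$ and a countable Borel partition into cells $B$ of diameter at most $h$ such that, for all $\theta$,*
$$e^{b(h)}\sum_Be^{-a(d(\theta,B))/2}\le A.$$

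**(A3)** *For some $R>0$ and $H\ge\log(8A)$, we have $a(R)\ge2H$ and $msR>b(2R)+H$.*

*If $L^*=\sup L$ is finite, the chain (1) has a unique stationary law $\pi$. The function $V=e^{m(L^*-L)/2}$ is $\pi$-integrable, and for some $D<\infty$ and $\varrho<1$,*
$$\|P^t(\theta,\cdot)-\pi\|_{TV}\le D\,V(\theta)\varrho^t\qquad\text{for all }\theta,t.$$
*If $L^*=\infty$, then $\theta_t\to\infty$ almost surely from every starting point.*

The proof uses three lemmas. The first is Harris' theorem, in the form given by Hairer and Mattingly (2011).

**Lemma 1.** *Let $P$ be a Markov kernel and $W\ge0$ a finite measurable function with $PW\le\lambda W+K$, where $0<\lambda<1$. Suppose that $P(\theta,\cdot)\ge\alpha\nu$ whenever $W(\theta)\le w$, where $\nu$ is a probability measure, $\alpha>0$ and $w>2K/(1-\lambda)$. Then $P$ has a unique stationary law $\pi$, with $\int W\,d\pi\le K/(1-\lambda)$, and*
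$$\|P^t(\theta,\cdot)-\pi\|_{TV}\le D(1+W(\theta))\varrho^t.$$
*The constants $D<\infty$ and $\varrho<1$ depend only on $\lambda,K,\alpha,w$.*

The second lemma is a stochastic substitute for the ascent property of EM. Its proof uses the maximized-likelihood measure known from universal coding (Shtarkov 1987). Below, $E_\theta$ and $\Pr_\theta$ refer to one step of (1) from $\theta_0=\theta$, and $G$ stands for $G(\mathbf z,\theta)$.

**Lemma 2.** *Under (A1) and (A2), for every $\theta$,*
$$E_\theta\exp\{m(L(\theta)-L(\theta_1))+G/2\}\le A.\tag{4}$$

**Proof.** For a cell $B$, put $\nu(B)=\int_{T\in B}F(\mathbf z,T(\mathbf z))\,d\mathbf z$. For every $\eta\in B$, (A1) gives
$$e^{mL(\eta)}\ge\int_{T\in B}F(\mathbf z,\eta)\,d\mathbf z\ge e^{-b(h)}\nu(B).$$
In particular, $\nu(B)$ is finite. Using this bound at $\eta=T(\mathbf z)$, we get
$$E_\theta\big[e^{m(L(\theta)-L(\theta_1))+G};\,\theta_1\in B\big]=\int_{T\in B}F(\mathbf z,T(\mathbf z))\,e^{-mL(T(\mathbf z))}\,d\mathbf z\le e^{b(h)}.$$
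The inequality is trivial if $\nu(B)=0$. On $\{\theta_1\in B\}$ we have $G/2\le G-a(d(\theta,B))/2$. Summing over the cells gives (4). $\square$

The third lemma says that the chain rarely takes a short step where the likelihood is steep.

**Lemma 3.** *Assume (A1), and let $\|\nabla L\|>s'>0$ on the closed ball of radius $R$ about $\theta$. Then the ball contains points $\eta_-$ and $\eta_+$ with $L(\eta_-)\le L(\theta)-s'R$ and $L(\eta_+)\ge L(\theta)+s'R$. Moreover,*
$$\Pr\nolimits_\theta\{d(\theta,\theta_1)\le R\}\le\exp\{b(2R)-ms'R\}.\tag{5}$$

**Proof.** As in Ekeland (1974), let $\eta_-$ minimize $L+s'd(\theta,\cdot)$ over the ball, which is compact. An interior minimizer would have $\|\nabla L(\eta_-)\|\le s'$. Hence $d(\theta,\eta_-)=R$ and $L(\eta_-)+s'R\le L(\theta)$. The same argument for $-L$ gives $\eta_+$.

If $d(\theta,T(\mathbf z))\le R$, then $d(\eta_-,T(\mathbf z))\le2R$, and so
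$$F(\mathbf z,\theta)\le F(\mathbf z,T(\mathbf z))\le e^{b(2R)}F(\mathbf z,\eta_-).$$
Integrate over these $\mathbf z$ and divide by $e^{mL(\theta)}$ to obtain (5). $\square$

**Proof of Theorem 2.** For any nonempty compact set $C'$ and any $\theta\in C'$,
$$P(\theta,\cdot)\ge\int_{T(\mathbf z)\in\,\cdot}\ \min_{\eta\in C'}F(\mathbf z,\eta)e^{-mL(\eta)}\,d\mathbf z.\tag{6}$$
By continuity in $\eta$, the integrand is measurable and everywhere positive.

Choose $0<s'<s$ with $ms'R\ge b(2R)+H$, and a nonempty compact set $C_0$ outside which $\|\nabla L\|>s'$. Let $C$ be the closed $R$-neighbourhood of $C_0$, and put $V_0=e^{-mL/2}$. The Cauchy–Schwarz inequality and (4) give, for all $\theta$,
$$\frac{PV_0(\theta)}{V_0(\theta)}=E_\theta\big[e^{m(L(\theta)-L(\theta_1))/2+G/4}\,e^{-G/4}\big]\le\big(A\,E_\theta e^{-G/2}\big)^{1/2}.$$
For $\theta\notin C$, (5) and (A3) give
$$E_\theta e^{-G/2}\le e^{b(2R)-ms'R}+e^{-a(R)/2}\le2e^{-H}\le\frac1{4A}.$$
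Therefore
$$PV_0\le V_0/2\ \text{ off }C,\qquad PV_0\le\sqrt A\,V_0\ \text{ everywhere}.\tag{7}$$

Suppose $L^*<\infty$. Applying Lemma 3 with every radius smaller than $d(\theta,C_0)$ shows that $L^*-L(\theta)\ge s'd(\theta,C_0)$. The sublevel sets of $V$ are thus compact. By (6) and (7), Lemma 1 applies with $W=V$.

Suppose $L^*=\infty$, and let $C'\supset C$ be compact. The set $O=\{V_0<\frac12\min_{C'}V_0\}$ is nonempty and disjoint from $C'$. By (7), $P(\theta,O)>0$ for $\theta\in O$. Hence $T^{-1}(O)$ has positive measure, and (6) gives $\epsilon=\inf_{C'}P(\cdot,O)>0$.

The process $V_0(\theta_t)$, stopped on entering $C'$, is a nonnegative supermartingale. So a chain started in $O$ reaches $C'$ with probability at most $1/2$. Each visit to $C'$ is then the last with conditional probability at least $\epsilon/2$, and the number of visits is almost surely finite. Exhausting the space by countably many such $C'$ completes the proof. $\square$

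**Proof of Theorem 1.** We first record some consequences of (A0). With $g=\nabla\log f(z,\theta)$,
$$v^Tg-\Lambda\|v\|^2/2\le\log\frac{f(z,\theta+v)}{f(z,\theta)}\le v^Tg .$$
The left inequality and the finiteness of $L$ show that $g$ has all exponential moments under $p(z\mid\theta,y)$. The right inequality gives
$$\|\nabla f(z,\theta+v)\|\le(\|g\|+\Lambda)e^{\|g\|}f(z,\theta)\qquad(\|v\|\le1).$$
By dominated convergence, $L$ is continuously differentiable, and $\nabla L(\theta)$ equals the gradient of $Q(\cdot,\theta)$ at $\theta$. The Hessian of $Q(\cdot,\theta)$ lies between $-\Lambda I$ and $-\mu I$. Jensen's inequality gives $L(\eta)-L(\theta)\ge Q(\eta,\theta)$. Consequently
$$\mu\|M(\theta)-\theta\|\le\|\nabla L(\theta)\|\le\Lambda\|M(\theta)-\theta\|,\tag{8}$$
$$L(M(\theta))-L(\theta)\ge Q(M(\theta),\theta)\ge\tfrac\mu2\|M(\theta)-\theta\|^2.\tag{9}$$

Condition (A1) holds with $a(r)=m\mu r^2/2$ and $b(r)=m\Lambda r^2/2$. Partition $\mathbb R^k$ into cubes of side $(m\Lambda)^{-1/2}$, so that $b(h)=k/2$. The sum in (A2) factors over the coordinates, and each factor is at most
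$$1+2\sum_{j\ge0}e^{-j^2/(4\kappa)}\le3+2\sqrt{\pi\kappa}.$$
Thus (A2) holds with $A=(11\sqrt\kappa)^k$, whatever the value of $m$.

Take $H=k(9+\log\kappa)/2\ge\log(8A)$ and $R=2\sqrt{H/(m\mu)}$. Then $a(R)=2H$ and $b(2R)+H\le9\kappa H$. By (8), $s\ge\mu\delta$, so (3) yields
$$(msR)^2\ge4Hm\mu\delta^2\ge88\kappa^2H^2>(9\kappa H)^2 .$$
This is (A3).

It remains to show that, when $\delta>0$, EM is stable exactly if $L^*<\infty$. By (9), outside some compact set $C$ each EM step raises $L$ by at least a fixed positive amount. If $L^*<\infty$, an EM sequence therefore has only finitely many terms outside $C$. If $L^*=\infty$, a sequence started where $L>\max_CL$ never enters $C$. Its loglikelihood tends to infinity, so it is unbounded. Theorem 2 now gives (i) and (ii).

Under (C1) we have $\delta=\infty$. EM is stable because $M$ is locally bounded, by (8), and shrinks the norm outside a compact set. Outside that set, (9) gives $L^*-L(\theta)\ge\mu(1-\rho)^2\|\theta\|^2/2$. The Gaussian moment follows from (i). $\square$

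Because $A$ is free of $m$, the same argument controls the speed of convergence.

**Theorem 3.** *Assume (A0). Suppose that $L$ attains its maximum at $\theta^*$ and that, for some $0<\gamma\le1$,*
$$\|M(\theta)-\theta\|\ge\gamma\|\theta-\theta^*\|\qquad\text{for all }\theta.$$
*Then there are $D<\infty$ and $\varrho<1$, depending only on $k,\kappa,\gamma$, such that for every $m\ge1$,*
$$\|P^t(\theta,\cdot)-\pi\|_{TV}\le D\big(1+m\mu\|\theta-\theta^*\|^2\big)\varrho^t,$$
$$\int\|\theta-\theta^*\|^2\,\pi(d\theta)\le\frac{4\kappa k\log(11\sqrt\kappa)}{\gamma^4m\mu}.$$

The burn-in is therefore at most logarithmic in $m\mu$. By (8) and compactness, the hypothesis holds for some $\gamma$ if (C1) holds and $L$ has a single stationary point, with nonsingular Hessian.

**Proof.** Put $W=m(L^*-L)$. From (9), and from $L(\theta)-L^*\ge Q(\theta,\theta^*)$ with $\nabla L(\theta^*)=0$,
$$\tfrac12m\mu\gamma^2\|\theta-\theta^*\|^2\le W(\theta)\le\tfrac12m\Lambda\|\theta-\theta^*\|^2.\tag{10}$$
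Since $T$ maximizes $F$, we have $E_\theta G\ge mQ(M(\theta),\theta)$. By (9) and (10), this is at least $\gamma^2W(\theta)/\kappa$. Jensen's inequality in (4) then gives
$$PW\le\Big(1-\frac{\gamma^2}{2\kappa}\Big)W+\log A,\qquad A=(11\sqrt\kappa)^k.$$

Let $w=5\kappa\gamma^{-2}\log A$ and $\mathcal E=\{\mathbf z:G(\mathbf z,\theta^*)\le2\log(2A)\}$. By (4) and Markov's inequality, $\Pr_{\theta^*}(\mathcal E)\ge1/2$. On $\mathcal E$ we have $m\mu\|T-\theta^*\|^2\le4\log(2A)$. If also $W(\theta)\le w$, then (10) gives
$$G(\mathbf z,\theta)\le m\Lambda\big(\|T-\theta^*\|^2+\|\theta-\theta^*\|^2\big)\le\kappa\big(4\log(2A)+2w/\gamma^2\big)=:K_1.$$
For such $\theta$ and $\mathbf z$ it follows that
$$F(\mathbf z,\theta)e^{-mL(\theta)}\ge e^{-K_1}F(\mathbf z,\theta^*)e^{-mL^*}.$$
The minorization in Lemma 1 thus holds with $\alpha=e^{-K_1}/2$. All these constants depend only on $k,\kappa,\gamma$. Both claims follow from Lemma 1 and (10). $\square$

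## 4 Sharpness of the threshold

Below the threshold (3), the number of imputations can decide ergodicity even though EM is stable.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge2$ and $m\ge1$, there is a model satisfying (A0) with $\mu=2/3$ and $\Lambda=2$ in which EM is stable and $m\mu\delta^2\ge c_0k$, but the chain (1) tends to infinity with positive probability from every starting point.*

By Theorem 1, the same model is geometrically ergodic once $m$ is multiplied by a large enough absolute constant. So for $\kappa=3$ condition (3) is optimal jointly in $k$ and $m$, up to a constant. We do not claim that its dependence on $\kappa$ is optimal. The construction borrows the idea of a Brownian ratchet (Reimann 2002), in which noise and an asymmetric periodic force produce motion against a weak slope.

**Proof.** *Step 1: a scalar chain.* Let $\beta(x)=(\cos x-\cos2x)/12$. Let $u\ge0$ be periodic with $u'=-\beta$, so that $|u''|\le1/4$. For small $q>0$, put $\omega=(-2\log q)^{1/2}$ and consider
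$$x_{t+1}=x_t+\beta(x_t)-q^2+\omega\varepsilon_{t+1},\qquad\varepsilon_t\sim N(0,1)\text{ independent}.$$
Write $\langle\cdot\rangle$ for the average over a period in $x$. Modulo $2\pi$, the transition density from $x$ to $x'$ with respect to the uniform law is
$$1+2\sum_{j\ge1}q^{j^2}\cos\big(j(x'-x-\beta(x)+q^2)\big)=1+2q\cos(x'-x-\beta(x))+O(q^3).$$
This density is positive and continuous, so the chain on the circle is uniformly ergodic. Its stationary density is $1+O(q)$. Applying the kernel once more shows that the stationary density equals
$$1+2q\langle\cos(x'-x-\beta(x))\rangle+O(q^2).$$
Integrating $\beta$ against it and using the strong law, we obtain almost surely
$$x_t/t\to v=\frac q{12}\langle\cos(x+\beta(x))\rangle+O(q^2).$$
Now $\langle\beta\sin x\rangle=0$, $\langle\beta^2\cos x\rangle=-1/288$ and $|\beta|\le1/6$. Taylor's formula therefore gives
$$\langle\cos(x+\beta(x))\rangle\ge\frac1{576}-\frac1{1296}>0.$$
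Fix $q$ so small that $v\ge3q^2$.

*Step 2: a potential.* Let $p=k-1$ and $x=(x_0,\dots,x_p)$. Define
$$\ell(x)=x_0+p^{-1/2}\sum_{i=1}^px_i,\qquad \Psi(x)=\max\{\ell(x),\|x\|/2\},\qquad\Gamma=\{x:\ell(x)>\|x\|/2\}.$$
The set $\Gamma$ is an open convex cone containing $e_0=(1,0,\dots,0)$. Let $\Gamma_r$ consist of the points whose closed $r$-ball lies in $\Gamma$. Let $\phi_r$ be the rescaling to radius $r$ of a fixed smooth symmetric density supported in the unit ball. The function $\chi=1_{\Gamma_{2r}}*\phi_r$ equals 1 on $\Gamma_{3r}$, and both $\chi$ and $\nabla\chi$ vanish off $\Gamma_r$. Put
$$U=q^2\sqrt p\,(\Psi*\phi_r)+\chi\sum_{i=1}^pu(x_i)\ \ge0.$$

For fixed $k$, the Hessian of $\Psi*\phi_r$ and the first two derivatives of $\chi$ are uniformly $O(1/r)$. Also $\Psi*\phi_r=\ell$ on $\Gamma_r$. We may thus fix $r$ so large that $\|\nabla^2U\|\le1/2$ everywhere and $\partial U/\partial x_0\ge q^2\sqrt p/2$ on $\Gamma_r$. Off $\Gamma_r$ we have $\nabla U=q^2\sqrt p\,\nabla(\Psi*\phi_r)$, and $\Psi*\phi_r$ is convex and at least $\|x\|/2$. Hence
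$$\liminf_{\|x\|\to\infty}\|\nabla U(x)\|\ge q^2\sqrt p/2.\tag{11}$$

Consider
$$X_{t+1}=X_t-\nabla U(X_t)+\omega\varepsilon_{t+1},\qquad \varepsilon_t\sim N(0,I).$$
Inside $\Gamma_{3r}$ this chain has the same update as a chain $Y_t$ with independent coordinates. Coordinate 0 of $Y_t$ is a random walk with drift $-q^2\sqrt p$, and the others follow Step 1. Start $Y$ at 0. Then $Y_t/t\to\bar v=(-q^2\sqrt p,v,\dots,v)$, and $\bar v\in\Gamma$ because
$$\ell(\bar v)\ge\tfrac23v\sqrt p,\qquad\|\bar v\|\le\tfrac{\sqrt{10}}3v\sqrt p.$$
So almost surely $Y_t\in\Gamma_{3r}$ for all large $t$. Since $\Gamma$ is an open convex cone containing $e_0$, there is a constant $j$ such that, with positive probability, $Y_t+je_0\in\Gamma_{3r}$ for all $t$. Started at $je_0$, the chain $X_t$ therefore tends to infinity with positive probability.

*Step 3: the model.* Put $c=1/(\omega\sqrt m)$ and $\Phi(x)=\|x\|^2/2-c^2U(x/c)$. The Hessian of $\Phi$ lies between $I/2$ and $3I/2$. Its convex conjugate $\Phi^*$ thus has Hessian between $2I/3$ and $2I$. Moreover, $\Phi^*(\theta)\ge\|\theta\|^2/2$ because $U\ge0$.

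Let $z\sim N(\theta,I)$ be missing. Let $y$ be an independent Bernoulli variable with success probability $\exp\{\|\theta\|^2/2-\Phi^*(\theta)\}$, and suppose $y=1$ is observed. Up to terms free of $\theta$,
$$\log f(z,\theta)=z^T\theta-\Phi^*(\theta).$$
So (A0) holds, $L\le0$ and $M=\nabla\Phi$. By (11), $\delta\ge cq^2\sqrt p/2$, which gives $m\mu\delta^2\ge q^4k/(12\omega^2)$. Since $\delta>0$ and $L$ is bounded above, EM is stable, as shown in the proof of Theorem 1.

The exact algorithm is $\theta_{t+1}=\nabla\Phi(\theta_t+m^{-1/2}\varepsilon_{t+1})$, and $\theta_t=\nabla\Phi(cX_t)$ solves this recursion. It therefore diverges with positive probability from one starting point. The laws $P(\theta,\cdot)$ are equivalent, so the same is true from every starting point. $\square$

## 5 Censored Weibull data

The non-exponential example that motivates Ip (2002) is the censored Weibull model of Diebolt and Ip (1996). With unknown shape it does not satisfy (A0), but Theorem 2 applies in the hyperbolic metric.

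Let $N$ independent log-lifetimes have density $\sigma^{-1}\exp(u-e^u)$, where $u=(x-\xi)/\sigma$ and $\theta=(\xi,\sigma)\in\mathbb R\times(0,\infty)$. Of the recorded values $y_1,\dots,y_N$, exactly $n<N$ are uncensored, and the rest are right-censoring times. We delete from the latent space the null set on which the completed sample is constant. The complete-data maximizer then exists and is unique.

**Theorem 5.** *For each $\tau\in(0,1)$ there is $J_0(\tau)$ such that the following holds for every data set with $n\ge\tau N$ and every $m$ with $Nm\ge J_0(\tau)$. If some uncensored value is smaller than $\max_iy_i$, the chain (1) is geometrically ergodic. Otherwise it leaves every compact set almost surely.*

The constant $J_0$ does not depend on the recorded values. For $N\ge J_0(\tau)$, single and multiple imputation are ergodic on exactly the same data sets.

**Proof.** Use the metric $(d\xi^2+d\sigma^2)/\sigma^2$. Put $J=Nm$ and $\lambda=\log J\ge1$. The letters $c,C$ denote positive absolute constants.

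*Condition (A1).* Pool the $m$ completed samples. Let $T=(\xi',\sigma')$ be their maximizer, let $u$ denote the $J$ standardized residuals at $T$, and let $\langle\cdot\rangle$ denote the average over them. The likelihood equations are
$$\langle e^u\rangle=1,\qquad\langle ue^u\rangle=1+\langle u\rangle.$$
They imply that every $u\le\lambda$ and, by Jensen's inequality, that $\bar u=\langle ue^u\rangle\in[0,1]$.

At $\theta$ the residuals are $\alpha u+\beta$, where $\alpha=\sigma'/\sigma$ and $\beta=(\xi'-\xi)/\sigma$. Put $\psi(t)=e^t-1-t$ and $r=d(T,\theta)$. The likelihood equations and the formula for hyperbolic distance give
$$\frac GJ=\psi(\log\alpha)+\big\langle e^u\psi((\alpha-1)u+\beta)\big\rangle,\qquad\cosh r=1+\frac{(\alpha-1)^2+\beta^2}{2\alpha}.\tag{12}$$

Let $\zeta=(\alpha-1)\bar u+\beta$. By convexity, $G/J\ge\psi(\log\alpha)+\psi(\zeta)$. Note that $\psi(t)\ge c\min(|t|,t^2)$. If $G/J\le1$, then $|\log\alpha|$ and $|\zeta|$ are at most $C\sqrt{G/J}$, and (12) gives $r^2\le CG/J$. If $G/J>1$, they are at most $CG/J$, and (12) gives $r\le CG/J$. We may therefore take
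$$a(r)=cJ\min(r,r^2).$$

If $r\le1/(4\lambda)$, then $|\log\alpha|\le r$, $|\alpha-1|\le2r$ and $|\beta|\le Cr$. Using $\psi(t)\le t^2e^{|t|}$ in (12),
$$G/J\le Cr^2\big\langle(1+u^2)e^{u+|u|/(2\lambda)}\big\rangle\le C\lambda^2r^2.$$
In the last step, the terms with $u\le0$ are bounded by $C$, and the others by $C\lambda^2e^u$. So we take $b(r)=CJ\lambda^2r^2$ for $r\le1/(4\lambda)$, and $b(r)=\infty$ beyond.

*Condition (A2).* Let $h=1/(\lambda\sqrt J)$, and take the Voronoi cells of a maximal $h/2$-separated set. Each has diameter at most $h$ and area at least $\pi h^2/16$. For large $J$ we have $b(h)\le C$, and polar coordinates give
$$\sum_Be^{-a(d(\theta,B))/2}\le\frac C{h^2}\int_0^\infty e^{-a((r-h)_+)/2}\sinh r\,dr\le\frac C{h^2J}.$$
Thus (A2) holds with $A=C\lambda^2$.

*Condition (A3).* Now write $u_i=(y_i-\xi)/\sigma$ and $u^*=\max_iu_i$, and let $\sum'$ run over the uncensored indices. Then
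$$L=-n\log\sigma+{\sum}'u_i-\sum e^{u_i}.$$
In the orthonormal frame $(\sigma\partial_\xi,\sigma\partial_\sigma)$, its gradient has components
$$g_1=\sum e^{u_i}-n,\qquad g_2=-n-{\sum}'u_i+\sum u_ie^{u_i}.$$
We claim that
$$s\ge\frac n{2+\log(N/n)}.\tag{13}$$

We may assume $s<n/2$. Take a sequence $\theta\to\infty$ along which $\|\nabla L\|\to s$. Eventually $n/2\le\sum e^{u_i}\le3n/2$, so $u^*$ is bounded. Along a subsequence, $u^*$ has a limit $u_\infty$, and $\sigma$ tends to 0 or $\infty$, since otherwise $\theta$ would stay in a compact set. Each $u_i$ then tends to $u_\infty$ or to $-\infty$.

An uncensored $u_i$ cannot tend to $-\infty$, since that would force $g_2\to\infty$. So between $n$ and $N$ indices have limit $u_\infty$, including all the uncensored ones. It follows that $|u_\infty|\le\log(2N/n)$ and $u_\infty g_1-g_2\to n$. Hence $n\le s(1+|u_\infty|)$, which proves (13).

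Take $H=\lambda$ and $R=\lambda/\sqrt J$. For large $J$ we have $H\ge\log(8A)$, $2R\le1/(4\lambda)$ and $a(R)=c\lambda^2\ge2H$. Moreover,
$$b(2R)+H\le C\lambda^4,\qquad msR\ge\frac{\tau\lambda\sqrt J}{2+\log(1/\tau)}.$$
So (A3) holds for $J\ge J_0(\tau)$.

*The two cases.* If an uncensored value lies $\Delta>0$ below $\max_iy_i$, then
$$L\le-n\log\sigma-\Delta/\sigma+nu^*-e^{u^*},$$
which is bounded above. Otherwise, at $\xi=\max_iy_i$ we have $L\ge-n\log\sigma-N$, which tends to infinity as $\sigma\to0$. Theorem 2 gives both conclusions. $\square$
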